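# Lipschitz constants of two-layer networks: a direct proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz constant measures how strongly a neural network can react to a change of its input. Scaman and Virmaux proved that computing it is NP-hard, even for two-layer ReLU networks. We give a short proof of their theorem that starts directly from 3-SAT. First, we write each clause as one linear equation in $\pm1$ unknowns. Then, from the matrix $A$ of this system, we build a network whose first layer is $\pm(cI-A^\top A)$ and whose second layer contains only ones. Expanding a single square verifies the reduction. The proof uses no derivatives, activation patterns or polytopes, and it does not assume that any optimization problem is hard.

## 1 Introduction

Lipschitz constants enter both robustness guarantees [1] and generalization bounds [2] for neural networks. In practice they are replaced by upper bounds. The usual justification is a theorem of Scaman and Virmaux [3, Theorem 2]: exact computation is NP-hard for two-layer ReLU networks.

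Their proof expresses the Lipschitz constant through Jacobians, using Rademacher's theorem. A rank condition ensures that every activation pattern occurs, and the patterns are then relaxed to a cube. The hardness itself is imported from the maximization of a positive definite quadratic form, given as a sum of squares, over that cube. Later work obtained inapproximability [4] and hardness parameterized by the input dimension [5, 6, 7], with more elaborate reductions.

The shortest earlier argument that we know of is assembled from several sources:

1. The Lipschitz constant of a sum of ReLU units is the largest norm of a point of a zonotope [6, Section 3].
2. Maximizing this norm is NP-hard [8, 9]. The quickest way to see it is that, for the incidence matrix of a graph, the maximum is proportional to the square root of the maximum cut [10, Proposition 2.1].
3. Unweighted Max-Cut is NP-hard, by further reductions from 3-SAT [11].
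4. A rational threshold can be placed between two consecutive square roots.

We replace this chain by one reduction with an explicit threshold. The saving comes from never characterizing the Lipschitz constant as a combinatorial optimum. One test point handles satisfiable formulas, and one inequality handles the others.

The individual devices are classical. Slack variables for clauses appear in the textbook reduction to Subset Sum [12]. Shifting a quadratic form by a multiple of the identity goes back to Hammer and Rubin [13], and Nemirovskii [14] encoded Partition by a rank-one perturbation of the identity. The closest analytic step is Rohn's [15], who bounded a positive definite bilinear form by its quadratic form to treat the $\infty\to1$ matrix norm. Our network is governed by a $2\to1$ matrix norm, whose hardness is known [16] (see also [10, Section 5]) but is not used here. Our contribution is to combine these devices into a direct proof.

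Section 2 fixes notation. Section 3 states the theorem and gives the construction, and Section 4 lists what else the same construction yields.

## 2 Background and notations

We write $\|x\|_p$ for the $L_p$-norm of $x\in\mathbb R^n$ and $\mathbf 1$ for the all-ones vector. A *sign vector* is an element of $\{-1,1\}^n$. The ReLU function $\rho(t)=\max\{0,t\}$ acts on vectors coordinate by coordinate, and satisfies $\rho(t)+\rho(-t)=|t|$. Numerical inputs are rational and written in binary. Proofs not given in the text are in the appendix.

**Definition 1.** The *Lipschitz constant* of $f:\mathbb R^n\to\mathbb R^m$ is
$$L(f)=\sup_{x\neq y}\frac{\|f(x)-f(y)\|_2}{\|x-y\|_2}.$$

A *3-CNF formula* is a nonempty conjunction of clauses, each a disjunction of three literals, with repetitions allowed. The hardness proof relies on one outside result.

**Theorem 1** (Cook [17], Karp [18]). *Deciding whether a 3-CNF formula is satisfiable is NP-complete.*

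## 3 Exact Lipschitz computation decides satisfiability

We consider the decision problem of [3].

**Problem 1** (LIP-CST).

- **Input:** Matrices $M_1\in\mathbb Q^{l\times n}$ and $M_2\in\mathbb Q^{m\times l}$, and a rational $\ell\ge0$.
- **Question:** Does $f(x)=M_2\,\rho(M_1x)$ satisfy $L(f)\le\ell$?

**Theorem 2.** *Problem 1 is NP-hard. More precisely, any 3-CNF formula $\varphi$ can be turned in polynomial time into an instance such that $L(f)>\ell$ if and only if $\varphi$ is satisfiable.*

Thus one call to LIP-CST, with the answer negated, decides any problem in NP. Proposition 1 below shows that the negation is unavoidable unless $\mathrm{NP}=\mathrm{coNP}$.

**The linear system.** Let $\varphi$ have variables $X_1,\dots,X_k$ and $q$ clauses. Take $n=1+k+2q$ unknowns, namely $t_0,t_1,\dots,t_k$ and a pair $u_j,v_j$ for each clause. Represent the literal $X_i$ by $t_i$ and the literal $\neg X_i$ by $-t_i$. If $\alpha_j,\beta_j,\gamma_j$ represent the literals of clause $j$, write the equation
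$$\alpha_j+\beta_j+\gamma_j+u_j+v_j-t_0=0. \tag{1}$$
Let $A\in\mathbb Z^{q\times n}$ be the matrix of these equations.

**Lemma 1.** *The formula $\varphi$ is satisfiable if and only if $As=0$ for some sign vector $s$.*

*Proof.* The system is homogeneous, so we may fix $t_0=1$. Read $+1$ as true and $-1$ as false. Since $u_j+v_j$ ranges over $\{-2,0,2\}$, signs $u_j,v_j$ satisfying Eq. (1) exist exactly when $\alpha_j+\beta_j+\gamma_j\in\{3,1,-1\}$, that is, when clause $j$ has a true literal. ∎

**The network.** Let $c$ be the sum of the squared entries of $A$, and set
$$M=cI-A^\top A,\qquad M_1=\begin{pmatrix}M\\-M\end{pmatrix},\qquad \ell=cn-\tfrac12. \tag{2}$$
Let $M_2$ be the $n\times 2n$ matrix of ones. Every output neuron then computes $\|Mx\|_1$, so
$$f(x)=\|Mx\|_1\,\mathbf 1. \tag{3}$$

A sign vector in the kernel of $A$ is stretched by the factor $cn$. If there is no such vector, the integrality of $A$ forces a loss of at least $\frac12$ in every direction. Appendix A checks these two facts.

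## 4 Consequences of the construction

The proof of Theorem 2 does not depend on this section.

**Starting from Partition.** The two cases of Appendix A apply to any nonzero integer matrix $A$. For a single row $a^\top$ of positive integers, asking for a sign vector with $a^\top s=0$ is the NP-complete Partition problem [18]. A reader who grants the hardness of Partition can therefore skip Eq. (1) and Lemma 1 and take $M=\|a\|_2^2I-aa^\top$.

**Small weights.** Each equation (1) contributes at most $12$ to $c$. The entries of $M$ are thus integers of absolute value at most $c\le12q$, and the problem is strongly NP-hard.

**One output.** Append zero columns to $A$ until $n$ is a perfect square $r^2$, and then build the network. Keeping only one row of $M_2$ divides $L(f)$ by $r$. With the threshold $\ell/r$, Theorem 2 therefore holds for real-valued convex networks whose output weights all equal $1$.

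**Other norms.** The same instance works when input and output both carry the $L_p$-norm, for any $p\in[2,\infty]$. The first case of Appendix A only needs $\|s\|_p=\|\mathbf 1\|_p$. In the second case, normalize $z$ by $\|z\|_p=\|\mathbf 1\|_p$. This gives $\|z\|_2^2\le n$, so the equality in Eq. (4) becomes "$\le$", and Eq. (5) holds for $L_p$-norms with $\|\mathbf 1\|_p$ in place of $\sqrt n$. Hardness for these norms was proved in [5] by a reduction from Multicolored Clique.

**Complexity class.** Problem 1 asks for an upper bound, and its negative answers have short certificates.

**Proposition 1.** *Problem 1 is coNP-complete under polynomial-time many-one reductions.*

## 5 Conclusion

We derived the hardness theorem of Scaman and Virmaux from 3-SAT, using one linear equation per clause and one quadratic inequality. The proof also covers polynomially bounded integer weights, a single output, and all $L_p$-norms with $p\ge2$. It guarantees only an inverse polynomial relative gap and lets the input dimension grow, so it does not replace the approximation and parameterized lower bounds of [4, 5, 6, 7].

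## A Proof of Theorem 2

The instance of Eq. (2) is computable in polynomial time. By Lemma 1 and Theorem 1, it suffices to show that $L(f)>\ell$ exactly when $As=0$ for some sign vector $s$.

**Suppose such an $s$ exists.** Then $Ms=cs$, so $f(s)=cn\,\mathbf 1$ by Eq. (3). Since $f(0)=0$ and $\|s\|_2=\|\mathbf 1\|_2$, we get $L(f)\ge cn>\ell$.

**Suppose there is none.** Given $x\ne y$, write $x-y=\lambda z$ with $\lambda>0$ and $\|z\|_2^2=n$. Choose a sign vector $s$ with $s^\top Mz=\|Mz\|_1$. Then $As$ is a nonzero integer vector, so $\|As\|_2^2\ge1$.

Cauchy–Schwarz on each row of $A$ gives $\|Aw\|_2^2\le c\|w\|_2^2$, that is, $w^\top Mw\ge0$, for every $w$. Expanding this at $w=s-z$ yields
$$2\|Mz\|_1\;\le\; s^\top Ms+z^\top Mz\;=\;2cn-\|As\|_2^2-\|Az\|_2^2\;\le\;2\ell. \tag{4}$$
By Eq. (3) and the triangle inequality,
$$\|f(x)-f(y)\|_2\;\le\;\sqrt n\,\lambda\,\|Mz\|_1\;\le\;\ell\,\|x-y\|_2. \tag{5}$$
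Hence $L(f)\le\ell$. ∎

## B Proof of Proposition 1

Theorem 2 gives coNP-hardness. Membership follows from the standard description of $f$ by linear regions (see e.g. [5]).

Delete the hidden neurons whose row of $M_1$ is zero, and let $w_1^\top,\dots,w_l^\top$ be the remaining rows. For $\sigma\in\{0,1\}^l$, put
$$C_\sigma=\{x:(2\sigma_i-1)\,w_i^\top x>0\text{ for all }i\},\qquad J_\sigma=M_2\operatorname{diag}(\sigma)M_1.$$
The closures of the nonempty cones $C_\sigma$ cover $\mathbb R^n$, and $f(x)=J_\sigma x$ on the closure of $C_\sigma$. Therefore
$$L(f)=\max\{\|J_\sigma\|_2: C_\sigma\neq\emptyset\},$$
where $\|J_\sigma\|_2$ is the operator norm. Here "$\ge$" holds because each $C_\sigma$ is open, and "$\le$" holds because any segment splits into finitely many pieces, each contained in one closure.

A negative answer is thus certified by a $\sigma$ for which the system $(2\sigma_i-1)\,w_i^\top x\ge1$, $i=1,\dots,l$, is feasible and $\ell^2I-J_\sigma^\top J_\sigma$ is not positive semidefinite. Feasibility of rational linear inequalities and semidefiniteness of a rational symmetric matrix are both decidable in polynomial time [19]. ∎
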